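# Model-free Feedback Optimization through Unknown Convex Hysteresis at the Static Two-point Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees in feedback optimization rest on a steady-state map: each constant input must determine the cost at which the plant settles. Backlash, dry friction and plasticity destroy this map, and model-free bounds that treat them as bounded errors stall at an accuracy floor. We remove the floor for discrete-time plants with a quadratic stored energy, an unknown convex Lipschitz dissipation, and any number of hidden states. The cost is a smooth, possibly nonconvex function of the state that is bounded below and whose gradient is uniformly visible from the $p$ inputs. Given cost readings and bounds on a few constants, our controller reaches squared gradient norm $\epsilon$, with any fixed probability below one, in $\mathcal O(p/\epsilon)$ steps. This is the rate of static two-point methods, and the hysteresis need not be small. The main tool is a randomized open-loop dither under which every plant in the class approximately follows commanded increments, however small they are. The dither is large, but its mean-square size is bounded independently of $\epsilon$, and we prove that large input excursions are unavoidable.

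## I. Introduction

Feedback optimization (FO) steers a plant to an optimal operating point by placing an optimization method in the control loop [2]. Model-free variants use only measurements of the cost [3]. Mehrnoosh and Bianchin [1] recently gave a two-point controller that reaches squared gradient norm $\epsilon$ in $\mathcal O(p/\epsilon)$ steps, as in static optimization [4]. They assume that the output stays within $\sqrt\mu$ of a steady-state map for all inputs. Their guarantee needs $\mu=\mathcal O(\epsilon^2/p^4)$, and they leave the relaxation of this assumption open.

A mismatch bound that holds for all inputs is not typical of linear transients, which scale with the input step. It is typical of hysteresis: a gear with backlash lags its command by a bounded amount, whatever the command. In such a plant $\mu$ is a physical constant that waiting does not reduce. A small probe may produce no response, and withdrawing a probe need not restore the state. Both ingredients of a two-point estimate therefore fail.

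We show that the static rate is nevertheless attainable for a standard class of hysteretic plants, with $\mu$ arbitrary. The plants have a quadratic energy and a convex Lipschitz dissipation. The cost is an $L$-smooth function of the state that satisfies a nondegeneracy condition. For a fixed confidence level and nondegeneracy constant, the number of plant steps is
$$\mathcal O\!\left(\frac{pL(\Delta_0+L\mu)}{\epsilon}\right),$$
where $\Delta_0$ is the initial optimality gap. Thus $\mu$ enlarges the gap but no longer limits the accuracy.

*Related works.* A steady-state map is assumed in [1]–[3] and in classical extremum seeking [6]. Sets of equilibria are allowed in [7], provided the measured output is constant on each set. The direct-search method of Robert and Bianchin [5] tolerates arbitrary cost errors of average size $\mathcal O(\epsilon/(pL))$. This improves on [1], but still requires the mismatch to vanish with $\epsilon$.

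Our plant model comes from the theory of sweeping processes and rate-independent systems [8]–[10]. Hysteresis is usually handled by identifying or adapting a model, which is then inverted [11], [12] or used inside an optimizer [13]. Dither is a classical way to smooth a nonlinearity on average [14], and scalar backlash is routinely removed by approaching each set-point from the same side. We know of no earlier complexity bound for cost-only optimization to arbitrary accuracy through unknown, coupled hysteresis.

*Contributions.* First, we construct an open-loop compensator that uses no model. Under it, the expected quadratic variation of the lag grows at most like the square root of that of the commands, with constants free of all dimensions. Second, we combine it with a two-point search that tunes its own probe length, and obtain the rate above. For rate-independent hysteresis, an exponentially stable nonlinear plant may be added downstream at a logarithmic cost. Third, we show that a controller with $T$ steps needs, in the worst case, input excursions of order $\sqrt{p\mu/\log T}$. Dither of order $\sqrt{p\mu}$ suffices when the input matrix is the identity.

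*Organization.* Section II describes the plants. Section III gives the controller and the main results, which Section IV proves. Section V works through two examples, and Section VI lists open questions.

## II. Problem formulation

We study plants of the form
$$x_{t+1}=\arg\min_{x\in\mathcal H}\Big\{\tfrac12\|x-Bu_t-d\|^2+R(x-x_t)\Big\},\qquad y_t=h(x_t).\tag{1}$$
The state lies in a separable real Hilbert space $\mathcal H$, the input is $u_t\in\mathbb R^p$, and $d\in\mathcal H$ is a constant disturbance. The first term is the stored energy, and $R$ is the dissipation. None of $\mathcal H,B,d,R,h,x_0$ is known to the controller.

**Assumption 1 (*Properties of the plant*).** The map $B$ is linear with $\|B\|\le1$. The function $R$ is convex and $\sqrt\mu$-Lipschitz for some $\mu>0$, and $R\ge R(0)=0$. □

The bound on $B$ is a normalization, since scaling the inner product and $R$ by a common factor leaves (1) unchanged.

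Define the *lag* $z_{t+1}:=Bu_t+d-x_{t+1}$. Optimality in (1) means $z_{t+1}\in\partial R(x_{t+1}-x_t)$. Hence $\|z_{t+1}\|^2\le\mu$ for all inputs, which is the state version of the mismatch bound in [1].

Let $R^*\ge0$ be the convex conjugate of $R$. Its domain $Z$ lies in the ball of radius $\sqrt\mu$. With $\Pi(\zeta):=\arg\min_z\{\frac12\|z-\zeta\|^2+R^*(z)\}$, inverting the subdifferential gives
$$z_{t+1}=\Pi(Bu_t+d-x_t)=\Pi\big(z_t+B(u_t-u_{t-1})\big),\tag{2}$$
where the second form holds for $t\ge1$.

We call the plant *rate-independent* if $R$ is positively homogeneous. Then $\Pi$ is the projection onto $Z$, and (2) is Moreau's sweeping process under piecewise constant inputs [8]. Every point of $Bu+d-Z$ is an equilibrium for the input $u$.

**Remark 1.** Assumption 1 covers the following models [9], [10].

- *Backlash:* $\mathcal H=\mathbb R^p$, $B=I$ and $R(w)=\sum_i b_i|w_i|$. Other seminorms give coupled backlash.
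- *Prandtl–Ishlinskii hysteresis:* $\mathcal H=L^2(\pi;\mathbb R^p)$, where $\pi$ is a probability law on thresholds $r\ge0$ with second moment $\mu$. Here $(Bu)(r)=u$, $R(w)=\int r\|w(r)\|\,d\pi$ and $h(x)=\int x\,d\pi$.
- *Quasi-static networks of linear springs and dry-friction sliders* with positive definite stiffness and fixed slip thresholds, in the energy inner product.
- *Saturating viscous friction,* where $R$ is a Huber function and transients can be arbitrarily slow.

Inertia and nonquadratic energies are not covered. □

Let $\Phi$ be the cost of the output, and set
$$F:=\Phi\circ h,\qquad \tilde\Phi(u):=F(Bu+d),\qquad g(x):=B^*\nabla F(x).$$
When $R=0$, we have $g(x_{t+1})=\nabla\tilde\Phi(u_t)$, the gradient used in [1]. We call a state $x$ *$\epsilon$-stationary* if $\|g(x)\|^2\le\epsilon$.

**Assumption 2 (*Properties of the optimization*).** The function $F$ is $L$-smooth and bounded below by $F_{\rm low}$. For some $K\ge1$, $\|\nabla F(x)\|\le K\|g(x)\|$ for all $x$. □

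The last condition holds with $K=\|C\|/\sigma_{\min}(CB)$ if $h(x)=Cx$ and the frictionless gain $CB$ has full row rank. In particular, $K=1$ for the first two models above. An $\epsilon$-stationary state satisfies $\|\nabla F\|^2\le K^2\epsilon$, so it is nearly stationary among all states. Unlike in [1], the cost has no separate dependence on the commanded input.

After applying $u_t$, the controller reads $\Phi(y_{t+1})$ with an error of at most $\nu\ge0$. The errors may depend arbitrarily on the past.

**Problem 1.** Using only these readings, bring (1) to an $\epsilon$-stationary state for any given $\epsilon$, with input jumps whose size stays bounded as $\epsilon\to0$. □

The mismatch bound alone does not make this possible. If a scalar plant rounds $u$ to the nearest odd multiple of $\sqrt\mu$ and $F(x)=Lx^2/2$, then $|F'|^2\ge L^2\mu$ after every input.

## III. The Dithered Two-point Method for Feedback Optimization

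The controller has two layers. Algorithm 1 shifts a set-point $u$ by a command $s$, reaching the new set-point by way of a distant point. The offset $a$ of that point changes by a random multiple of the command. Algorithm 2 uses this routine to test random directions.

> **Algorithm 1: Open-loop compensator**
>
> **Data:** $u_0\in\mathbb R^p$, $D\ge0$, integer $m\ge1$.
>
> **Initialization:** Apply $u:=u_0$. Draw $a$ uniformly from the ball of radius $D$ about the origin. Call Move$(0)$ $m$ times.
>
> **Move$(s)$:**
> 1. Draw a fresh $\lambda$ from the exponential law with mean one.
> 2. Apply $u+a+\lambda s$ for one step, then $u+s$ for one step.
> 3. Set $u\leftarrow u+s$ and $a\leftarrow a+(\lambda-1)s$. Return the last reading.

> **Algorithm 2: Two-point search with self-tuned probes**
>
> **Data:** $\delta,L>0$, integer $n\ge1$.
>
> Initialize Algorithm 1, let $c_0$ be the last reading, and set $\delta_0=\delta$. For $k=0,\dots,n-1$:
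> 1. Draw a fresh $v_k$ uniformly from the unit sphere. Set $c_k'=$ Move$(\delta_kv_k)$.
> 2. If $c_k'\le c_k$, set $c_{k+1}=c_k'$. Otherwise set $c_{k+1}=$ Move$(-\delta_kv_k)$.
> 3. Set $\delta_{k+1}^2=\max\{\delta^2,\ (c_{k+1}-c_k)/L\}$.

**Remark 2.** Steps 1–2 of Algorithm 2 follow the accept–reject rule of [5], [18]. In a static problem, withdrawing a probe restores the cost. Here the cost may end up higher, and step 3 then lengthens the next probe, so that spoiling it takes a larger change of lag. □

The first result concerns Algorithm 1 alone. Let $\chi_0$ and $a_0$ be the state and offset after initialization. Let $\chi_j$ and $a_j$ be their values after the further commands $s_1,\dots,s_j$. Each $s_j$ may depend on anything that precedes the draw of its multiplier $\lambda_j$. For a fixed number $J$ of moves, define
$$Q:=E\sum_{j=1}^J\|s_j\|^2,\qquad \mathcal E:=E\sum_{j=1}^J\|\chi_j-\chi_{j-1}-Bs_j\|^2.\tag{3}$$
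A frictionless plant has $\mathcal E=0$.

**Theorem III.1.** Let Assumption 1 hold. Take the expectations in (3) conditionally on $a_0$, and let $Q<\infty$.

(i) For every $a_0$,
$$\mathcal E\le4\sqrt{\mu Q}+4\mu/m.$$

(ii) Let $\kappa,D>0$. There is a set $\mathcal C\subset\mathbb R^p$, depending only on the plant and $\kappa$, with $P(a_0\in\mathcal C)\ge1-2p\sqrt\mu/(\kappa D)$. For every $a_0\in\mathcal C$,
$$\mathcal E\le\kappa Q+4\mu/m.\qquad\square$$

All proofs are in Section IV. Part (ii) says that the gain from commands to errors can be made as small as desired. The bound is uniform in the number of moves, the size of the commands and the dimension of $\mathcal H$. Without compensation, backlash can absorb any number of small back-and-forth commands entirely, which gives $\mathcal E=Q$.

We now close the loop. Write $x^k$ for the state at the start of iteration $k$, and fix
$$\Delta\ge2\big(\tilde\Phi(u_0)-F_{\rm low}\big)+L\mu.$$

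**Theorem III.2.** Let Assumptions 1–2 hold. Fix $\epsilon\in(0,L\Delta]$ and $\alpha\in(0,1)$, set
$$\delta=\frac{\alpha}{256L}\sqrt{\frac\epsilon p},\qquad \kappa=\frac{\alpha}{2^{18}pK^2},$$
and suppose that $\nu\le L\delta^2/10$. Use either of the tunings

(a) $D=8p\sqrt\mu/(\kappa\alpha)$, $\ m=\lceil1/\kappa\rceil$, $\ n=\lceil\Delta/(L\delta^2)\rceil$;

(b) $D=0$, $\ m=1$, $\ n=\lceil(\Delta/L+2\mu/\kappa^2)/\delta^2\rceil$.

Then Algorithm 2 uses at most $1+2m+4n$ plant steps and satisfies
$$\frac1n\sum_{k=0}^{n-1}P\big(\|g(x^k)\|^2>\epsilon\big)\le\alpha.\tag{4}$$
Moreover, with an absolute implied constant,
$$E\max_{t\ge1}\|u_t-u_{t-1}\|^2=\mathcal O\big(\Delta/L+D^2+\mu/\kappa^2\big).\tag{5}$$
□

Stopping at a uniformly random iteration thus gives an $\epsilon$-stationary state with probability at least $1-\alpha$. A rate-independent plant stays there once the input is frozen, so the dither can be switched off. For fixed $\alpha$ and $K$, the tunings compare as follows.

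| Tuning | Plant steps | Largest jump (root mean square) |
|---|---|---|
| (a) | $\mathcal O(pL\Delta/\epsilon)$ | $\mathcal O(\sqrt{\Delta/L}+p^2\sqrt\mu)$ |
| (b) | $\mathcal O((pL\Delta+p^3L^2\mu)/\epsilon)$ | $\mathcal O(\sqrt{\Delta/L}+p\sqrt\mu)$ |

**Remark 3.** Tuning (a) has the same order in $p$ and $\epsilon$ as the static method of [4]. Our class contains all static problems with smooth, lower-bounded costs ($R=0$, $B=I$). For these, the order $\epsilon^{-1}$ cannot be improved even with exact gradients, either in high dimension [20] or in any fixed dimension $p\ge7$ [21]. Our numerical constants are large and have not been optimized. □

The hysteresis may also be the actuator of a plant of the kind studied in [1].

**Corollary III.3.** Let (1) be rate-independent and satisfy Assumption 1. Let $w_t=Cx_{t+1}$, with $C$ bounded linear and $CB=I_p$, drive a second plant with state $\xi$ and the following properties.

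- It has an $M_x$-Lipschitz equilibrium map $\xi_{\rm ss}$.
- Under constant $w$, $\|\xi_t-\xi_{\rm ss}(w)\|\le\beta e^{-\tau t}\|\xi_0-\xi_{\rm ss}(w)\|$, with $\beta\ge1$ and $\tau>0$.
- Its steady-state cost $\Psi$ has a Lipschitz gradient and is bounded below. Readings differ from $\Psi(w)$ by at most $M\|\xi-\xi_{\rm ss}(w)\|$.

Suppose that bounds on all constants and on the initial deviation are known. Then (4) can be achieved for $F=\Psi\circ C$ and $g=\nabla\Psi\circ C$. The expected number of steps is $\mathcal O(\log(1/\epsilon))$ times the bound in Theorem III.2, as $\epsilon\to0$ with the other data fixed. □

The last result shows that small probes cannot replace the dither.

**Theorem III.4.** Let $\mathcal H=\mathbb R^p$ and $B=I$.

(i) Fix $L,\mu,A>0$, an integer $T\ge1$, and any randomized controller. There is an instance of Assumptions 1–2 with $K=1$, $\nu=0$, $x_0=d=0$ and $F(0)-F_{\rm low}=L\mu$, on which the following holds with probability at least
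$$1-2T\exp\big(-p\mu/(2A^2)\big).$$
Either $\|u_t\|>A$ for some $t<T$, or $\|g(x_t)\|^2=L^2\mu$ for all $t\le T$.

(ii) In the setting of Theorem III.2(a), Algorithm 1 can be replaced by a routine whose inputs differ from the set-point only by $\mathcal N(0,4\mu I_p)$ vectors. It retains (4) and uses $\mathcal O\big(n\log(2+\mu/(\kappa\delta^2))\big)$ steps. □

## IV. Convergence and Performance Analysis

For $z,z'\in Z$ and $a\in\mathbb R^p$, define
$$W(z,z';a):=\langle Ba,z'-z\rangle-\tfrac12\|z'-z\|^2-R^*(z)-R^*(z'),$$
$$U(z,a):=\max_{z'\in Z}W(z,z';a),\qquad V(a):=\sup_{z\in Z}U(z,a).$$
By (2), an input jump $a$ takes the lag $z$ to the maximizer of $W(z,\cdot\,;a)$. A jump $-a$ takes the lag $z'$ to the maximizer of $W(\cdot\,,z';a)$. Both functions are $1$-strongly concave.

For fixed $a$, this is the known variational description of two alternating proximal steps [15], [16]. The exponential multiplier makes it survive, in expectation, while the set-point moves.

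Let $\zeta_j$ be the lag after move $j$, and $\bar\zeta_j$ the lag at the distant point of that move. The two input jumps of the move are $a_{j-1}+\lambda_js_j=a_j+s_j$ and $-a_j$. Also,
$$\chi_j-\chi_{j-1}-Bs_j=\zeta_{j-1}-\zeta_j.\tag{6}$$

### A. Instrumental results

**Lemma IV.1.** Let $U_j:=U(\zeta_j,a_j)$. Conditionally on everything preceding the draw of $\lambda_j$, including $s_j$, the mean of $U_j-\frac12\|\zeta_j-\zeta_{j-1}\|^2$ is at least $U_{j-1}$.

*Proof.* Put $\phi(\lambda):=U(\zeta_{j-1},a_{j-1}+\lambda s_j)$. By Lemma A.1(ii), $\phi$ is continuously differentiable, $|\phi'|\le2\sqrt\mu\|s_j\|$, and
$$\phi(\lambda_j)=W(\zeta_{j-1},\bar\zeta_j;a_j+s_j),\qquad \phi'(\lambda_j)=\langle Bs_j,\bar\zeta_j-\zeta_{j-1}\rangle.$$
Since $W$ is affine in $a$, it follows that $W(\zeta_{j-1},\bar\zeta_j;a_j)=\phi(\lambda_j)-\phi'(\lambda_j)$.

The lag $\zeta_j$ maximizes $W(\cdot\,,\bar\zeta_j;a_j)$, so strong concavity gives
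$$U_j\ge W(\zeta_j,\bar\zeta_j;a_j)\ge\phi(\lambda_j)-\phi'(\lambda_j)+\tfrac12\|\zeta_j-\zeta_{j-1}\|^2.\tag{7}$$
Finally,
$$\int_0^\infty(\phi-\phi')e^{-\lambda}\,d\lambda=\big[-\phi(\lambda)e^{-\lambda}\big]_0^\infty=\phi(0)=U_{j-1}.\qquad\blacksquare$$

**Lemma IV.2.** After initialization, $V(a_0)-U_0\le2\mu/m$.

*Proof.* Write $-U(z,a_0)=R^*(z)+\psi(z)$, where
$$\psi(z):=\min_{z'}\big\{\tfrac12\|z'-z-Ba_0\|^2+R^*(z')\big\}-\tfrac12\|Ba_0\|^2.$$
By Lemma A.1(i), $\psi$ is convex and $1$-smooth, with $\nabla\psi(z)=z+Ba_0-\Pi(z+Ba_0)$. A call of Move$(0)$ sends $z$ to
$$\Pi\big(\Pi(z+Ba_0)-Ba_0\big)=\Pi\big(z-\nabla\psi(z)\big).$$
This is a proximal gradient step. Apply Lemma A.1(iii), using that $Z$ has diameter at most $2\sqrt\mu$. ∎

The next proof uses the sliding-paraboloid argument behind the Alexandrov–Bakelman–Pucci estimate; see [17].

**Lemma IV.3.** The function $V$ is convex, $2\sqrt\mu$-Lipschitz and $1$-smooth. Let $\mathcal C$ be the closed set of points $a$ such that
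$$V(a')\le V(a)+\langle\nabla V(a),a'-a\rangle+\tfrac\kappa2\|a'-a\|^2\quad\text{for all }a'.\tag{8}$$
Then $P(a_0\in\mathcal C)\ge1-2p\sqrt\mu/(\kappa D)$.

*Proof.* The function $V$ is finite because $R^*\ge0$. It is a supremum of affine functions with slopes of norm at most $2\sqrt\mu$. Moreover,
$$V(a)=\sup_w\big\{\langle Ba,w\rangle-\tfrac12\|w\|^2-q(w)\big\},$$
where $q(w):=\inf\{R^*(z)+R^*(z'):z'-z=w\}$ is convex and nonnegative. Lemma A.1(ii) gives smoothness.

Set $r:=2\sqrt\mu/\kappa$. We may assume $r<D$, since otherwise the bound is trivial. Given $c$ with $\|c\|\le D-r$, let $a$ maximize $V-\frac\kappa2\|\cdot-c\|^2$ over $\mathbb R^p$. Then $\nabla V(a)=\kappa(a-c)$, so $\|a\|\le D$, and maximality gives (8).

Thus the image of $\mathcal C\cap\{\|a\|\le D\}$ under the Lipschitz map $a\mapsto a-\nabla V(a)/\kappa$ contains the ball of radius $D-r$. Convexity and (8) give $0\preceq\nabla^2V\preceq\kappa I$ almost everywhere on $\mathcal C$. The Jacobian determinant of the map therefore lies in $[0,1]$ there. By the area formula,
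$$P(a_0\in\mathcal C)\ge(1-r/D)^p\ge1-pr/D.\qquad\blacksquare$$

The last lemma analyzes Algorithm 2. About Move, it uses only that each call ends by applying the new set-point. It holds with or without conditioning on the initialization. We append zero commands after the last iteration, so that $J=2n$ in (3).

**Lemma IV.4.** Let Assumptions 1–2 hold, with $\nu\le L\delta^2/10$ and $n\delta^2\ge\Delta/L$. Put $\rho:=32pK^2\mathcal E/(n\delta^2)$. Then $Q$ and $\rho$ are finite, and
$$Q\le(6+592\rho)\,n\delta^2,\tag{9}$$
$$\frac1n\sum_{k<n}P\big(\|g(x^k)\|^2>\epsilon\big)\le16(7+592\rho)L\delta\sqrt{p/\epsilon}+4\rho.\tag{10}$$

*Proof.* Set $\gamma:=1/(4K\sqrt p)\le1/4$ and $G_k:=\|g(x^k)\|/(4\sqrt p)$, so that $\|\nabla F(x^k)\|\le G_k/\gamma$. Define $e_k$ by letting $\gamma e_k$ be the sum of $\|\zeta_j-\zeta_{j-1}\|$ over the one or two moves of iteration $k$. By (6),
$$E\sum_{k<n}e_k^2\le2\mathcal E/\gamma^2=\rho n\delta^2.$$
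Let $b_k:=\max\{c_k-c_{k+1},0\}$ and $\Sigma:=E\sum_{k<n}\delta_k^2$, and note that $Q\le2\Sigma$. Lags are bounded, and $F$ is bounded on bounded sets. By induction, each $\delta_k$ has a deterministic bound, so all these sums are finite.

*Step 1: total decrease.* Smoothness gives $\|\nabla F\|^2\le2L(F-F_{\rm low})$. Since $x^0$ is within $\sqrt\mu$ of $Bu_0+d$, it follows that $F(x^0)-F_{\rm low}\le\Delta$. Telescoping the readings gives
$$\sum_{k<n}b_k=c_0-\min\{c_{n-1},c_n\}+\sum_{k<n-1}\max\{c_{k+1}-c_k,0\}.$$
Since $2\nu\le L\delta_0^2$ and $c_{k+1}-c_k\le L\delta_{k+1}^2$, we obtain
$$E\sum_{k<n}b_k\le\Delta+L\Sigma.\tag{11}$$

*Step 2: one probe.* Let $\mathcal A_k$ be the event $\langle g(x^k),v_k\rangle\le-2G_k$. By Lemma A.2, it has probability at least $1/4$ given the history before $v_k$ is drawn.

The probe displaces the state by $\delta_kBv_k$ plus a vector of norm at most $\gamma e_k$. On $\mathcal A_k$, if $e_k\le\delta_k$, then
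$$c_k'-c_k\le-2G_k\delta_k+G_k\delta_k+\tfrac L2\big(\tfrac54\delta_k\big)^2+2\nu\le-G_k\delta_k+L\delta_k^2.$$
In both branches of the algorithm, $b_k\ge c_k-c_k'$. Hence, on $\mathcal A_k$,
$$e_k>\delta_k\quad\text{or}\quad G_k\delta_k\le b_k+L\delta_k^2.\tag{12}$$

*Step 3: probe lengths.* If $G_k\ge9L\delta_k$, then (12) gives $\delta_k^2\le e_k^2+b_k/(8L)$ on $\mathcal A_k$. Both $G_k$ and $\delta_k$ are determined before $v_k$ is drawn, so
$$E\big[\delta_k^2\,\mathbf 1\{G_k\ge9L\delta_k\}\big]\le4E[e_k^2]+E[b_k]/(2L).$$

Suppose instead that $G_k<9L\delta_k$ and $\delta_k>\delta$. Then $k\ge1$ and the previous probe was withdrawn, so $\|x^k-x^{k-1}\|\le\gamma e_{k-1}$. Expanding $F$ at $x^k$ gives
$$L\delta_k^2=c_k-c_{k-1}\le G_ke_{k-1}+\tfrac L2\gamma^2e_{k-1}^2+2\nu\le9L\delta_ke_{k-1}+\tfrac L{32}e_{k-1}^2+\tfrac L5\delta_k^2.$$
This forces $\delta_k\le12e_{k-1}$.

In the remaining case $\delta_k=\delta$. Summing the three cases and using (11), we find
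$$\Sigma\le\frac{\Delta+L\Sigma}{2L}+148\rho n\delta^2+n\delta^2.$$
Hence $\Sigma\le(3+296\rho)n\delta^2$, which proves (9).

*Step 4: counting.* If $\|g(x^k)\|^2>\epsilon$, then $G_k\delta_k\ge\frac\delta4\sqrt{\epsilon/p}$. On $\mathcal A_k$, (12) then implies
$$1\le\frac{e_k^2}{\delta^2}+\frac4\delta\sqrt{\frac p\epsilon}\,\big(b_k+L\delta_k^2\big).$$
Taking expectations as in Step 3 and summing,
$$\frac14\sum_{k<n}P\big(\|g(x^k)\|^2>\epsilon\big)\le\rho n+\frac4\delta\sqrt{\frac p\epsilon}\,(\Delta+2L\Sigma).$$
Since $\Delta+2L\Sigma\le(7+592\rho)Ln\delta^2$, this is (10). ∎

### B. Proofs of the main results

*Proof of Theorem III.1.* Condition on $a_0$. The variable $\lambda_j-1$ has mean zero and variance one, so $(a_j)$ is a martingale with $E\|a_J-a_0\|^2=Q$.

Each $U_j$ is integrable, because (7) gives
$$U_{j-1}-2\sqrt\mu(1+\lambda_j)\|s_j\|\le U_j\le V(a_j).$$
Summing Lemma IV.1, and using (6) and Lemma IV.2, we get
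$$\tfrac12\mathcal E\le E[U_J]-U_0\le E[V(a_J)]-V(a_0)+2\mu/m.$$
The Lipschitz bound on $V$ gives $E[V(a_J)]-V(a_0)\le2\sqrt{\mu Q}$, which proves (i). If $a_0\in\mathcal C$, then (8) and $E[a_J]=a_0$ bound the same difference by $\kappa Q/2$. With Lemma IV.3, this proves (ii). ∎

*Proof of Theorem III.2.* Suppose first that
$$\mathcal E\le\kappa Q+4\kappa n\delta^2.\tag{13}$$
Then (9) gives $\rho\le2^{-13}\alpha(10+592\rho)$, so $\rho\le\alpha/760$. The right side of (10) is therefore at most $\alpha/2+4\alpha/760<3\alpha/4$.

In case (a), $4\mu/m\le4\kappa\mu\le4\kappa n\delta^2$, because $\Delta\ge L\mu$. Theorem III.1(ii) gives (13) whenever $a_0\in\mathcal C$, an event of probability at least $1-\alpha/4$. This proves (4).

For every $a_0$, Theorem III.1(i) and the inequality $4\sqrt{\mu Q}\le\kappa Q+4\mu/\kappa$ give
$$\mathcal E\le\kappa Q+8\mu/\kappa.\tag{14}$$
In case (b), $n\delta^2\ge2\mu/\kappa^2$, so (14) implies (13) and hence (4).

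It remains to prove (5). Inequality (9) implies $Q\le6n\delta^2+\mathcal E/(2\kappa)$. With (14), this gives $Q\le12n\delta^2+8\mu/\kappa^2$ for every $a_0$. Every input jump equals $a_j+s_j$ or $-a_j$, where we set $s_0=0$. We have $E\max_j\|s_j\|^2\le Q$, and Doob's inequality gives $E\max_j\|a_j-a_0\|^2\le4Q$. Since $\|a_0\|\le D$ and $\delta^2\le\Delta/L$, (5) follows. ∎

*Proof of Corollary III.3.* Assumption 2 holds with $K=\|C\|$. Holding an input does not move a rate-independent plant. We may therefore hold the second input of each move without affecting the analysis.

Put $\eta:=L\delta^2/(10M)$, and first hold $u_0$ until $\|\xi-\xi_{\rm ss}(w)\|\le\eta$. If $A_j$ is the norm of the larger jump of move $j$, each of its jumps changes $w$ by at most $\ell_j:=K(A_j+2\sqrt\mu)$. After a hold of $H$ steps, the deviation is at most
$$\beta^2e^{-\tau H}(\eta+2M_x\ell_j).$$
This is again at most $\eta$ once $H\ge\tau^{-1}\log\big(\beta^2(1+2M_x\ell_j/\eta)\big)$, which the controller can compute.

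Every reading used then has error at most $L\delta^2/10$, so Theorem III.2 applies. By (5) and Jensen's inequality, the longest hold has mean $\mathcal O(\log(1/\epsilon))$. ∎

*Proof of Theorem III.4.* (i) Draw $\theta$ uniformly from the unit sphere, and set
$$R(w)=\sqrt\mu\,|\langle\theta,w\rangle|,\qquad F(x)=L\mu\sin\big(\langle\theta,x\rangle/\sqrt\mu\big).$$
As long as $|\langle\theta,u_t\rangle|\le\sqrt\mu$, the coordinate $\langle\theta,x_{t+1}\rangle$ remains zero. All readings are then zero, and $\|g\|^2=L^2\mu$.

Let $\bar u_t$ be the inputs that the controller produces from zero readings. They are independent of $\theta$. By Lemma A.2, with the stated probability, $|\langle\theta,\bar u_t\rangle|\le\sqrt\mu$ for every $t<T$ with $\|\bar u_t\|\le A$. On this event, the actual inputs equal $\bar u_t$ up to and including the first one of norm greater than $A$. This gives the stated alternative, and averaging yields a fixed $\theta$.

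(ii) Draw once a sequence $\omega$ of $N$ independent $\mathcal N(0,4\mu I_p)$ vectors. To perform Move$(s)$, set $u\leftarrow u+s$ and draw a fresh sequence $\omega'$ with the same law. Then apply
$$u+\omega'_1,\dots,u+\omega'_N,\quad u+\omega_1,\dots,u+\omega_N,\quad u.$$
Initialize with one call of Move$(0)$.

In the coordinate $\tilde x=x-u-d$, the input $u+w$ acts by $\tilde x\mapsto w-\Pi(w-\tilde x)$. Consider two fixed states with difference $e\ne0$, and let $e^+$ be their difference after a common Gaussian step. Condition on the part of $w$ orthogonal to $e$.

Along any line parallel to $e$, the function $\langle\Pi,e/\|e\|\rangle$ is nondecreasing and Lipschitz, with total variation at most $2\sqrt\mu$. The remaining Gaussian coordinate has density at most $1/\sqrt{8\pi\mu}$. So the derivative of this function has mean at most $1/\sqrt{2\pi}<1/2$, whatever the shift. Firm nonexpansiveness of $\Pi$ now gives $E\|e^+\|^2\le\frac12\|e\|^2$.

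Let $\Gamma_\omega$ be the nonexpansive map induced by the sequence $\omega$. Any two states are within $2\sqrt\mu$ after one step, so for fixed $\tilde x,\tilde x'$,
$$E\|\Gamma_\omega\tilde x-\Gamma_\omega\tilde x'\|^2\le8\mu\,2^{-N}.\tag{15}$$
For the actual state $\tilde x$ at the start of a move,
$$\|\Gamma_\omega\Gamma_{\omega'}\tilde x-\Gamma_\omega0\|\le\|\Gamma_{\omega'}\tilde x-\Gamma_{\omega'}0\|+\|\Gamma_\omega\Gamma_{\omega'}0-\Gamma_\omega0\|.$$
Bound (15) applies to both terms, because $\omega'$ is independent of $\tilde x$ and $\omega$ is independent of $\Gamma_{\omega'}0$.

Thus every $\zeta_j$ has mean-square distance at most $32\mu2^{-N}$ from $\Pi(-\Gamma_\omega0)$. Without conditioning, $\mathcal E\le256n\mu2^{-N}$. The least $N\ge1$ with $2^N\ge64\mu/(\kappa\delta^2)$ gives (13), and hence (4). ∎

## V. Illustrative Examples

We give two exact calculations in place of simulations.

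*Memory need not be erased.* Take the scalar Prandtl–Ishlinskii plant with $d=0$ and exponentially distributed thresholds of mean one, so that $\mu=2$. Suppose $|u_t|\le A$ for all $t$. An element with threshold $r\ge2A$ and $|x_0(r)|\le A$ never moves. Take two initial states that equal $0$ and $A$ on these elements and agree elsewhere. Their outputs differ by $Ae^{-2A}$ forever, so no bounded reset signal restores a steady-state map.

Algorithm 1 needs no such map. Every element with $2r\le a_j$ ends move $j$ with lag $-r$, so it follows the commands exactly while this inequality persists. Theorem III.1 bounds the joint effect of all other elements.

*The offset matters.* Take $p\ge2$, $B=I$ and $R(w)=b|\langle\theta,w\rangle|$. If $|\langle\theta,a\rangle|\ge2b$, each move ends with the same lag, and the backlash is cancelled. If $a$ is orthogonal to $\theta$, the offset has no effect on the lag, however large it is. Every fixed approach direction therefore fails on some plant, which is why tuning (a) draws the offset at random.

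## VI. Conclusions

Model-free FO can attain the static two-point rate without a steady-state map. This holds for plants with quadratic energy and convex Lipschitz dissipation, and for smooth state costs that satisfy Assumption 2. The price is a large dither, and Theorem III.4 shows that some such price is unavoidable.

Three questions remain open. With hidden states, the smallest sufficient excursion lies between our lower bound of order $\sqrt{p\mu/\log T}$ and our upper bounds, whose hysteresis term is at best $p\sqrt\mu$. The symmetry of $W$ relies on the quadratic energy, so nonlinear stiffness and inertia need another argument. Finally, costs that depend on the commanded input would require optimizing the lag itself.

## Appendix

### A. Standard facts

**Lemma A.1** ([22], [23]). Let $q:\mathcal H\to[0,\infty]$ be convex and not identically infinite.

(i) The map $\Pi$ is firmly nonexpansive: $\|\Pi\zeta-\Pi\zeta'\|^2\le\langle\Pi\zeta-\Pi\zeta',\zeta-\zeta'\rangle$. The minimum value in its definition is a convex, $1$-smooth function of $\zeta$, with gradient $\zeta-\Pi\zeta$.

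(ii) The function $\zeta\mapsto\sup_w\{\langle\zeta,w\rangle-\frac12\|w\|^2-q(w)\}$ is $1$-smooth. Its gradient is the maximizer whenever one exists.

(iii) Let $\psi$ be convex and $1$-smooth, let $f=\psi+R^*$, and let $z^+=\Pi(z-\nabla\psi(z))$. Then, for all $w\in Z$,
$$f(z^+)\le f(w)+\tfrac12\|w-z\|^2-\tfrac12\|w-z^+\|^2.$$
Consequently, $m$ such steps from $z$ end at a value of at most $f(w)+\|w-z\|^2/(2m)$. □

**Lemma A.2.** Let $v$ be uniform on the unit sphere of $\mathbb R^p$, and let $e$ be a unit vector. Then
$$P\big(\langle e,v\rangle\ge1/(2\sqrt p)\big)\ge\tfrac14,\qquad P\big(\langle e,v\rangle>t\big)\le e^{-pt^2/2}\quad(t\ge0).\qquad\square$$

The second bound is the spherical cap estimate [24]. For $p\ge3$, the first holds because $\langle e,v\rangle$ is symmetric with density at most $\sqrt{p/(2\pi)}$. For $p=1,2$, it follows by direct computation.
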